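# ESTIMATING INTEGRAL FUNCTIONALS OF A DENSITY FROM QUANTUM SAMPLES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density of Hölder smoothness $s$ on the $d$-dimensional torus, bounded away from zero. An i.i.d. sample from $f$ results from measuring the positions of $n$ particles with wave function $\sqrt f$. We find the minimax rate for estimating $\int\varphi(f)$ when every measurement of these particles is allowed. If $\varphi$ is smooth and is not of the form $c_0+c_1\sqrt y+c_2y$ near $y=1$, the rate is $n^{-\gamma}$ with $\gamma=\min\{1/2,\,6s/(4s+d)\}$. The critical smoothness $d/4$ of Birgé and Massart thus becomes $d/8$, and the classical information bound is attained for all $s>d/8$. If the wave function has an unknown phase of smoothness $t\ge s$, the exponent is $\min\{\gamma,\,4t/(4t+d)\}$. For a known phase, and under two nondegeneracy conditions, we also obtain the minimax rate for functionals involving derivatives of $f$.

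*Key words and phrases.* Integral functionals, minimax rates, quantum statistics, pure states, semiparametric efficiency.

## 1. Introduction

Let $T(f)=\int\varphi(x,Jf(x))\,dx$, where $Jf=(\partial^\alpha f)_{|\alpha|\le k}$ and $f$ is a density of smoothness $s$ in dimension $d$. Bickel and Ritov (1988) discovered that such a functional can have a finite information bound and yet fail to be estimable at the rate $n^{-1/2}$. Birgé and Massart (1995) showed that this is the rule. For $k=0$ or $d=1$, a nondegenerate second derivative of $\varphi$ forces an error of order at least $n^{-4(s-k)/(4s+d)}$, so the parametric rate requires $s\ge2k+d/4$. Efficient estimators above this index are due to Laurent (1996, 1997). For optimal rates below it, see Kerkyacharian and Picard (1996) and Chaubet and Divol (2025).

These results take the i.i.d. sample as given. When $f=|\psi|^2$ is the position density of a particle, the sample comes from one particular measurement of $n$ copies of the wave function $\psi$. Copies of $\psi=\sqrt f$ are called *quantum samples* of $f$. First-order theory suggests that no other measurement can help, since position already has the largest possible Fisher information in every smooth parametric family of positive wave functions [Braunstein and Caves (1994)].

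We show that other measurements improve the rate by a power of $n$. For the entropy, for $\int f^2$, and for the other functionals described in the abstract, the exponents are as follows.

| Observation | Minimax exponent | Rate $n^{-1/2}$ if and only if |
|---|---|---|
| i.i.d. sample (known) | $\min\{\frac12,\frac{4s}{4s+d}\}$ | $s\ge d/4$ |
| copies of $\sqrt f$ | $\min\{\frac12,\frac{6s}{4s+d}\}$ | $s\ge d/8$ |
| copies of $\sqrt f e^{\mathrm i\vartheta}$, with $\vartheta$ unknown of smoothness $t\ge s$ | $\min\{\frac12,\frac{6s}{4s+d},\frac{4t}{4t+d}\}$ | $s\ge d/8$ and $t\ge d/4$ |

For $d/8<s<d/4$, quantum samples attain the classical information bound, although no estimator based on an i.i.d. sample attains even its order. At the other end, when the phase is as rough as the density, no measurement beats the Birgé–Massart rate. Derivatives are treated in Corollary 2. For instance, the critical index of $\int(\partial^\alpha f)^2$, $|\alpha|=k$, becomes $\max\{2k,\,k+d/8\}$. Our lower bounds allow joint measurements of all the copies, while our estimators measure one copy at a time.

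The closest earlier work is that of Butucea, Guţă and Nussbaum (2018). They approximate nonparametric pure state models by coherent states, and obtain the exponent $\min\{1/2,(s-k)/s\}$ for certain quadratic forms in $\psi$. Functionals that are linear in the state are also studied by Lahiry and Nussbaum (2021), and general information bounds by Tsang, Albarelli and Datta (2020). The entropies estimated by Acharya, Issa, Shende and Wagner (2020) depend on the spectrum of a mixed state and vanish on pure states. We know of no earlier minimax rates for nonquadratic integral functionals of a smooth wave function.

Let us describe the lower bound for $k=0$. Birgé and Massart compare a fixed density with a cube of perturbations, made of bumps of width $h$ and height $h^s$, where $n^2h^{4s+d}$ is small. That comparison fails here, because projecting on the unperturbed wave function detects the bumps as soon as $nh^{2s}$ is large. We compare instead the cube with its image under multiplication by a complex number $\zeta$ of modulus one. These two turn out to be indistinguishable under the same condition on $n^2h^{4s+d}$. The choice $\zeta=-1$, with a skewed prior, changes $T$ at the third order and gives $h^{3s}$. The choice $\zeta=\mathrm i$ moves the perturbation into the phase and gives back $h^{2s}$.

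For the upper bound, let $\xi$ be the component of $\psi$ orthogonal to a preliminary estimate, and expand $T$ in powers of $\xi$. The quadratic term is the expectation of a measurement on a single copy, so it is no longer an obstacle. We treat a term of higher degree as a quadratic form in its two factors of highest frequency, with a weight estimated from other copies. The noise of the resulting measurement is proportional to the size of these two factors, which is small.

Two ingredients of this construction come from elsewhere. Reducing noise by removing a dominant mode is the principle behind Tsang, Nair and Lu (2016) and Tsang (2019) in optical imaging. Truncating multilinear terms scale by scale follows Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008).

We now fix the framework. Functions are defined on $\mathbb R^d/\mathbb Z^d$. The complex space $\mathbb L^2$ has norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$, antilinear in its first argument, and $uv^*$ is the operator $w\mapsto u\langle v,w\rangle$. We use only the following notions from quantum theory.

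- A *measurement* is a measure $M$ whose values are positive operators and whose total mass is the identity. Applied to a unit vector $\Psi$, it returns an outcome with law $\langle\Psi,M(\cdot)\Psi\rangle$. A constant phase factor in $\Psi$ has no effect.
- An *observable* is a bounded self-adjoint operator $A$. Its spectral measure, applied to $\psi$, returns an outcome with mean $\langle\psi,A\psi\rangle$ and second moment $\|A\psi\|^2$.
- An *estimator* is a measurement with real outcomes, applied to $\psi^{\otimes n}$. This includes measuring the copies one after another, each in a way that depends on the earlier outcomes.

The Hölder space $C^s$ involves derivatives up to order $\lceil s\rceil-1$, and $C^0$ carries the uniform norm. For fixed $K>1$ and $s>k$, let
$$\Theta=\Big\{f:\ \int f=1,\ f\ge1/K,\ \|f\|_{C^s}\le K\Big\}.$$
We call $f$ *interior* if $\min f>1/K$ and $\|f\|_{C^s}<K$. Let $R_n$ be the minimax root mean squared error for $T(f)$ when $\psi=\sqrt f$, $f\in\Theta$. Let $R_n(t)\ge R_n$ be the same quantity when $\psi=\sqrt fe^{\mathrm i\vartheta}$, with $f\in\Theta$, $\vartheta$ real and $\|\vartheta\|_{C^t}\le K$. The parameters $s,t,K$ are known. The constants $c,C$ do not depend on $n$, $f$ or $\vartheta$.

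The integrand $\varphi(x,y)$, $y=(y_\alpha)_{|\alpha|\le k}$, is assumed to be $C^\infty$ on $\{y_0>0\}$. We define $\Phi$ by
$$\Phi(x,Ju)=\varphi(x,J(u^2)),\qquad u>0,$$
and indicate derivatives in the variables $y_\alpha$ by subscripts. Given an integer $0\le l\le k$, we say that $T$ has *type* $l$ if, for all $j\ge2$,
$$\Phi_{\alpha_1\cdots\alpha_j}\equiv0\quad\text{whenever}\quad|\alpha_1|+\dots+|\alpha_j|>2k+(j-2)l.$$
Every functional has type $k$, and $\int(\partial^\alpha f)^2$ has type $0$. We set $r=s-k$, $r'=s-l$ and
$$\gamma=\min\Big\{\frac12,\ \frac rs,\ \frac{4r+2r'}{4s+d}\Big\},\qquad s_*=\max\Big\{2k,\ k+\frac l2+\frac d8\Big\}.\tag{1.1}$$
Thus $\gamma=1/2$ exactly when $s\ge s_*$. For $s>2k$, the classical information bound is
$$V(f)=\int (T_f')^2f-\Big(\int T'_ff\Big)^2,\qquad T'_f=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha[\varphi_\alpha(\cdot,Jf)].$$

## 2. Lower bounds for arbitrary measurements

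We begin with an abstract result, which plays the role of Theorem 1 of Birgé and Massart (1995).

Let $\psi_0$ be a unit vector. Let $b_1,\dots,b_p$ be nonzero vectors, orthogonal to each other and to $\psi_0$. Let $\omega_1,\dots,\omega_p$ be independent centered variables, each taking finitely many values in $[-1,1]$. For $|\zeta|=1$, put
$$B=\sum_j\omega_jb_j,\qquad u_\zeta=\psi_0+\zeta B,\qquad\psi_\zeta=u_\zeta/\|u_\zeta\|.$$

**THEOREM 1.** *Let $M$ be any measurement on $n$ copies, and let $Q_\zeta$ be the law of its outcome on $\psi_\zeta^{\otimes n}$, averaged over the $\omega_j$. Then*
$$\|Q_1-Q_\zeta\|_{TV}\le4n\Big(\sum_j\|b_j\|^4\Big)^{1/2}+2e^{-n/4}.$$

We use a classical bound [Helstrom (1976)].

**LEMMA 1.** *The laws produced by a measurement on unit vectors $\Psi$ and $\Psi'$ are at total variation distance at most $(1-|\langle\Psi,\Psi'\rangle|^2)^{1/2}$.*

PROOF. The operator $\Psi\Psi^*-\Psi'\Psi'^*$ has rank at most two, with eigenvalues $\pm(1-|\langle\Psi,\Psi'\rangle|^2)^{1/2}$. Moreover $0\le M(E)\le I$ for every event $E$. □

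PROOF OF THEOREM 1. We first randomize the number of copies. For $u\in\mathbb L^2$, consider the unit vector
$$\mathcal E(u)=e^{-n\|u\|^2}\bigoplus_{q\ge0}\frac{(\sqrt{2n}\,u)^{\otimes q}}{\sqrt{q!}}.$$
Extend $M$ to the direct sum by letting it act on the first $n$ factors when $q\ge n$, and return a fixed outcome when $q<n$. Since $\|u_\zeta\|\ge1$, replacing $\psi_\zeta^{\otimes n}$ by $\mathcal E(u_\zeta)$ changes the law of the outcome by at most $\mathbb P[\mathrm{Poisson}(2n)<n]\le e^{-n/4}$.

Let $(e_q)_{q\ge0}$ be the canonical basis of $\ell^2$, and put
$$e(z)=e^{-|z|^2/2}\sum_q\frac{z^q}{\sqrt{q!}}\,e_q,\qquad\theta_j=\sqrt{2n}\,\|b_j\|.$$
The families $\bigotimes_je(\theta_jz_j)$ and $\mathcal E(\psi_0+\sum z_jb_j)$, indexed by $z\in\mathbb C^p$, have the same scalar products, namely
$$\exp\sum_j\theta_j^2\big(\bar z_jz_j'-|z_j|^2/2-|z_j'|^2/2\big).$$
They are therefore related by an isometry. Hence we may assume that the measurement is applied to $\bigotimes_je(\zeta\theta_j\omega_j)$.

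Next we represent each mixture by a single vector, as in Uhlmann (1976). Let $\pi_j$ be the law of $\omega_j$. The map $\omega_j\mapsto e(\zeta\theta_j\omega_j)$ is a unit vector $\Psi_{j,\zeta}$ of $\mathbb L^2(\pi_j)\otimes\ell^2$. Measuring only the $\ell^2$ factors of $\bigotimes_j\Psi_{j,\zeta}$ produces the averaged law. This law is unchanged if unitary operators act on the factors $\mathbb L^2(\pi_j)$.

Let $U_j$ be the unitary operator that fixes the constants and multiplies centered functions by $\zeta$. Then
$$(U_j\otimes I)(1\otimes e_0+\theta_j\omega_j\otimes e_1)=1\otimes e_0+\zeta\theta_j\omega_j\otimes e_1.$$
With $v=|z|^2$, the inequality $e^{-v/2}\ge1-v/2$ gives
$$\|e(z)-e_0-ze_1\|^2=2+v-2(1+v)e^{-v/2}\le v^2.$$
It follows that $\|(U_j\otimes I)\Psi_{j,1}-\Psi_{j,\zeta}\|\le2\theta_j^2$, so the scalar product of these two unit vectors has modulus at least $1-2\theta_j^4$. For the tensor products the modulus is at least $1-8n^2\sum_j\|b_j\|^4$. Lemma 1 completes the proof. □

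**COROLLARY 1.** *Suppose that the bound of Theorem 1 is at most $1/2$. Suppose also that there are two numbers at distance $\Delta$ such that $T(|\psi_1|^2)$ is within $\Delta/4$ of the first, and $T(|\psi_\zeta|^2)$ is within $\Delta/4$ of the second, each with probability at least $9/10$. Then, at one of these wave functions, any given estimator errs by at least $\Delta/4$ with probability at least $3/20$.*

PROOF. Test between the two mixtures by choosing the number closest to the estimate. The two error probabilities add up to at least $1/2$, and the exceptional events account for at most $1/5$. □

In each of the following assumptions we require an interior density $f_0\in C^\infty$, a point $x_0$ and a real function $b\in C_c^\infty(\mathbb R^d)$ with $\int b=0$. They need not be the same in the two cases.

**ASSUMPTION $\mathbb A_2$.** $G_2(x_0)\ne0$, where
$$G_2(x)=\sum_{|\alpha_1|=|\alpha_2|=k}\varphi_{\alpha_1\alpha_2}(x,Jf_0(x))\int\partial^{\alpha_1}b\,\partial^{\alpha_2}b.$$

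**ASSUMPTION $\mathbb A_3$.** $T$ has type $l$ and $G_3(x_0)\ne0$, where
$$G_3(x)=\sum_{|\alpha_1|+|\alpha_2|+|\alpha_3|=2k+l}\Phi_{\alpha_1\alpha_2\alpha_3}(x,J\sqrt{f_0}(x))\int\partial^{\alpha_1}b\,\partial^{\alpha_2}b\,\partial^{\alpha_3}b.$$

The first is the nondegeneracy condition of Birgé and Massart, written for any dimension.

**THEOREM 2.** *Assume $\mathbb A_2$. For large $n$:*

*(i) $R_n\ge cn^{-\min\{1/2,\,r/s\}}$;*

*(ii) if $\mathbb A_3$ also holds, $R_n\ge cn^{-\gamma}$;*

*(iii) for $t\ge s$, $R_n(t)\ge cn^{-\min\{1/2,\,4(t-k)/(4t+d)\}}$.*

PROOF. Let $\psi_0=\sqrt{f_0}$. Choose a small cube around $x_0$ on which the relevant function $G_2$ or $G_3$ stays away from zero. On a grid in this cube, take $p\asymp h^{-d}$ points $x_j$ such that the functions
$$b_j(x)=h^v\,b\big((x-x_j)/h\big)/\psi_0(x)$$
have disjoint supports. We take $v=s$ in (i) and (ii), and $v=t$ in (iii).

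The $b_j$ are orthogonal to $\psi_0$, and $\sum\|b_j\|^4\asymp h^{4v+d}$. After multiplying $b$ by a small constant, $\|B\|_{C^v}$ is as small as we wish, uniformly in $h$ and in the $\omega_j$. All the densities and phases below are then admissible.

(i) By Lemma 1 and the usual two-point argument, $R_n\ge c|T(f)-T(\tilde f)|$ whenever $\|\sqrt f-\sqrt{\tilde f}\|\le Cn^{-1/2}$. Let $f_\pm=f_0\pm\psi_0\sum b_j$. Taylor's formula gives
$$T(f_+)+T(f_-)-2T(f_0)=h^{d+2r}\sum_j\big(G_2(x_j)+o(1)\big),$$
which has exact order $h^{2r}$. The choice $h=n^{-1/(2s)}$ yields $R_n\ge cn^{-r/s}$.

The same formula shows that $T$ is not constant on the convex set $\Theta$. Take a segment whose endpoints have different values of $T$, and cut it into $\lceil\sqrt n\rceil$ equal parts. One of the parts yields $R_n\ge cn^{-1/2}$.

(ii) In view of (i), we may assume that the third term in the definition of $\gamma$ is smaller than the other two. This implies
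$$2r+r'<s+d/4,\qquad r'<d/2.\tag{2.1}$$
Let $\omega_j$ equal $1$ or $-1/2$, with probabilities $1/3$ and $2/3$, so that $\mathbb E\omega_j^3=1/4$. Take $\zeta=-1$ and $h=c_1n^{-2/(4s+d)}$. For $c_1$ small, the bound of Theorem 1 is at most $1/2$. The functions $\psi_{\pm1}$ are positive.

The variable $\|u_1\|^2=\|u_{-1}\|^2$ has mean $\nu^2=1+O(h^{2s})$ and standard deviation $O(h^{2s+d/2})$. Since the supports are disjoint, up to an error of this last order in quadratic mean,
$$T(\psi_{\pm1}^2)=T(f_0/\nu^2)+\sum_jF_j(\pm\omega_j),$$
where
$$F_j(z)=\int\Big[\Phi\big(x,J(\psi_0+zb_j)/\nu\big)-\Phi(x,J\psi_0/\nu)\Big]dx.$$
Because $T$ has type $l$, we have, for $|z|\le1$,
$$F_j(z)=F_{j1}z+F_{j2}z^2+F_{j3}z^3+O(h^{d+2r+2r'}).$$
Integration by parts gives $F_{j1}=O(h^{d+s})$. Moreover $F_{j2}=O(h^{d+2r})$ and
$$F_{j3}=h^{d+2r+r'}\Big(\frac{G_3(x_j)}{6\psi_0(x_j)^3}+o(1)\Big).$$
The expectations of the two sums therefore differ by a quantity of exact order $h^{2r+r'}\asymp n^{-\gamma}$. The fluctuations are $O(h^{s+d/2}+h^{2r+d/2})$, which is negligible by (2.1). Corollary 1 applies.

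(iii) By (i), we may assume $t<2k+d/4$. Let the $\omega_j$ be symmetric signs, and take $\zeta=\mathrm i$ and $h=c_1n^{-2/(4t+d)}$. Now $B^2$ and $\nu=\|u_\zeta\|$ are not random, and
$$|\psi_{\mathrm i}|^2=(f_0+B^2)/\nu^2,\qquad|\psi_1|^2=(f_0+B^2+2\psi_0B)/\nu^2.$$
The corresponding phases are $\arctan(B/\psi_0)$ and $0$. In particular $T(|\psi_{\mathrm i}|^2)$ is not random. Expanding around $f_0/\nu^2$ gives
$$T(|\psi_1|^2)-T(|\psi_{\mathrm i}|^2)=\sum_j\omega_jF_j'+2h^{d+2(t-k)}\sum_j\big(G_2(x_j)+o(1)\big),$$
with constants $F_j'=O(h^{d+t})$. The first sum has standard deviation $O(h^{t+d/2})=o(h^{2(t-k)})$. Corollary 1 applies again. □

The classical information bound also remains valid.

**PROPOSITION 1.** *Let $s>2k$, let $f$ be interior, and let $\mathcal U$ be a $C^s$ neighborhood of $f$ in $\Theta$. Any estimators based on quantum samples satisfy*
$$\liminf_n\ \sup_{\tilde f\in\mathcal U}\ n\,\mathbb E_{\tilde f}\big(\hat T_n-T(\tilde f)\big)^2\ge V(f).$$

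PROOF. Take a smooth real $w$ with $\int fw=0$ and $\int fw^2=1$. Put $\psi_z=\sqrt f(\cos z+w\sin z)$ and $\Psi_z=\psi_z^{\otimes n}$. The vectors $\Psi_z$ lie in a finite-dimensional space, on which the measurement has a matrix density with respect to its trace. By the Cauchy–Schwarz inequality, the Fisher information of the outcome is at most $4\|\partial_z\Psi_z\|^2=4n$.

The derivative of $T(\psi_z^2)$ at $z=0$ is $2\int fwT'_f$. The van Trees inequality [Gill and Levit (1995)], with priors on arbitrarily short intervals around $0$, gives the lower bound $(\int fwT_f')^2$. Its supremum over $w$ is $V(f)$. □

## 3. Optimal estimation from quantum samples

The upper bound needs no nondegeneracy assumption.

**THEOREM 3.** *Let $T$ have type $l$ and let $s>k$. There are estimators, which measure the copies of $\sqrt f$ one at a time, such that*
$$\sup_{f\in\Theta}\mathbb E_f\big(\hat T_n-T(f)\big)^2\le Cn^{-2\gamma}.$$
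*If $s>s_*$, they can be chosen so that $n\,\mathbb E_f(\hat T_n-T(f))^2\le V(f)+o(1)$, uniformly over $\Theta$.*

The following lemma provides noisy linear observations of $\psi$. It is a Gaussian version of the uniform measurement used in tomography [see Guţă, Kahn, Kueng and Tropp (2020)].

**LEMMA 2.** *Let $P$ be the orthogonal projection on a finite-dimensional space containing the unit vector $g$. There is a measurement of one copy of $\psi$ whose outcome $U\in\mathbb L^2$ satisfies*
$$\mathbb EU=\langle\psi,g\rangle P\psi,\qquad\mathbb E\exp\big(c|\langle w,U\rangle|\big)\le C\quad\text{for }\|w\|\le1,$$
*with absolute constants $c$ and $C$.*

PROOF. Let $\mathcal N$ be the standard complex Gaussian law on the range of $P$, so that $\int zz^*\mathcal N(dz)=P$. Use the measurement $zz^*\mathcal N(dz)$, completed by one extra outcome with operator $I-P$. Put $U=z\langle z,g\rangle-g$, and $U=0$ for the extra outcome. The Gaussian moment formula
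$$\int|\langle z,\psi\rangle|^2zz^*\,\mathcal N(dz)=\|P\psi\|^2P+(P\psi)(P\psi)^*$$
gives the mean. Under $\mathcal N$, the variable $\langle w,z\rangle\langle z,g\rangle$ is a product of two Gaussian variables of variance at most one, and the weight $|\langle z,\psi\rangle|^2$ has second moment at most $2$. The exponential bound follows by the Cauchy–Schwarz inequality. □

We also need a decomposition into frequencies. Let $\chi$ be smooth, real and even, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $S_\lambda$ be the Fourier multiplier $\chi(\cdot/\lambda)$. Put $\Delta_1=S_1$ and $\Delta_\lambda=S_\lambda-S_{\lambda/2}$ for $\lambda=2,4,\dots$. All sums over frequencies are dyadic.

We use the following standard facts, in which $\rho>0$. The $S_\lambda$ are uniformly bounded on $\mathbb L^2$, $C^0$ and $C^\rho$. On their range, $\partial^\alpha$ has norm at most $C\lambda^{|\alpha|}$ in $\mathbb L^2$ and in $C^0$. Finally,
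$$\|u-S_\lambda u\|_\infty\le C\lambda^{-\rho}\|u\|_{C^\rho},\qquad\|S_\lambda u\|_{C^k}\le C\lambda^{(k-\rho)_+}\|u\|_{C^\rho}.\tag{3.1}$$
Since $u-S_\lambda u$ is orthogonal to the range of $S_{\lambda/2}$, it follows that
$$\Big|\int(u-S_\lambda u)v\Big|\le C\lambda^{-2\rho}\|u\|_{C^\rho}\|v\|_{C^\rho}.\tag{3.2}$$

PROOF OF THEOREM 3. We may assume that $n$ is large. We use five preliminary batches of $m$ copies, with $m=\lfloor n/12\rfloor$ for the first assertion and $m=\lfloor n/\log n\rfloor$ for the second. They determine one observable $A$, which is then measured on all the remaining copies. Put $\lambda_0=(m/\log m)^{1/(2s+d)}$.

*Step 1: localization.* We measure positions in the first batch. The following claim, like the later ones, is proved in the Appendix.

**CLAIM 1.** *There is an estimator $\hat f\in\Theta$ such that $\|\hat f-f\|_\infty\le C\lambda_0^{-s}$ with probability at least $1-m^{-2}$.*

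Our final estimate will be truncated to a bounded interval containing $T(\Theta)$. The exceptional event therefore contributes $o(1/n)$ to the squared risk, and we argue conditionally on $\hat f$ outside this event. Put
$$g=\sqrt{\hat f},\qquad\kappa=\langle g,\psi\rangle,\qquad\Pi=I-gg^*,\qquad\xi=\Pi\psi=\psi-\kappa g.$$
Then $\|\xi\|_{C^s}\le C$ and $\|\xi\|_\infty\le C\lambda_0^{-s}$. Consequently, for $|\alpha|<s$,
$$\|\partial^\alpha\xi\|_\infty\le C\lambda_0^{|\alpha|-s},\qquad\|\Delta_\lambda\xi\|_\infty\le Ca_\lambda,\quad\text{where }a_\lambda=(\lambda\vee\lambda_0)^{-s}.\tag{3.3}$$

Measuring $gg^*$ in the second batch produces Bernoulli variables with mean $\kappa^2=1-\|\xi\|^2$. Let $\hat\kappa$ be the square root of their average, truncated to $[1/K,1]$. Then
$$\mathbb E(\hat\kappa-\kappa)^2\le C\lambda_0^{-2s}/m.\tag{3.4}$$
From now on we also condition on $\hat\kappa$.

Replacing $\psi$ by $\hat\kappa g+\xi$ changes $\int\Phi(x,J\psi)$ by $O(|\hat\kappa-\kappa|)$. By Taylor's formula, (3.3) and the definition of the type,
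$$T(f)=T(\hat\kappa^2g^2)+\sum_{j=1}^5\ \sum_{\alpha_1,\dots,\alpha_j}\int\phi_{\alpha_1\cdots\alpha_j}\prod_{i=1}^j\partial^{\alpha_i}\xi+O\big(|\hat\kappa-\kappa|+\lambda_0^{-2r-4r'}\big).\tag{3.5}$$
The coefficients $\phi_{\alpha_1\cdots\alpha_j}=\Phi_{\alpha_1\cdots\alpha_j}(\cdot,\hat\kappa Jg)/j!$ are known and bounded in $C^r$. We write simply $\phi$ for any one of them. Since $r'\ge r$,
$$\frac{2r+4r'}{2s+d}>\frac{4r+2r'}{4s+d},$$
so the remainder is negligible by a power of $n$.

We shall specify observables by their quadratic forms. For operators $D,D'$ and a real function $w$, the form $v\mapsto\operatorname{Re}\int w\,\overline{Dv}\,D'v$ corresponds to the observable
$$\tfrac12\big(D^*wD'+D'^*wD\big).\tag{3.6}$$

*Step 2: degrees one and two.* Let $\Lambda=n^{1/(2s)}$, $S=S_\Lambda$ and $\ell=\sum_\alpha(-1)^{|\alpha|}\partial^\alpha S\phi_\alpha$. By (3.2), the linear part of (3.5) equals $\langle\ell,\xi\rangle+O(\Lambda^{-2r})$. We assign to it the observable $A_1$ with form $\hat\kappa^{-1}\operatorname{Re}[\langle v,g\rangle\langle\Pi\ell,v\rangle]$. It satisfies
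$$\langle\psi,A_1\psi\rangle=\frac\kappa{\hat\kappa}\operatorname{Re}\langle\ell,\xi\rangle,\qquad A_1\psi=\frac{\kappa\Pi\ell+\langle\ell,\xi\rangle g}{2\hat\kappa}.\tag{3.7}$$

To a quadratic term $\int\phi\,\partial^{\alpha_1}\xi\,\partial^{\alpha_2}\xi$ we assign the form
$$\operatorname{Re}\int(S\phi)\,\overline{\partial^{\alpha_1}S\Pi v}\ \partial^{\alpha_2}S\Pi v.$$
Three applications of (3.2) show that its bias is $O(\Lambda^{-2r})$. Let $A_2$ be the sum of these observables. By (3.6), $\|A_2\psi\|$ is bounded by a finite sum of terms $C\|S\phi\cdot S\partial^\alpha\xi\|_{C^k}$. Using (3.1) and the inequality $\|uv\|_{C^k}\le C(\|u\|_{C^k}\|v\|_\infty+\|u\|_\infty\|v\|_{C^k})$, we get
$$\|A_1\psi\|+\|A_2\psi\|\le C\Lambda^{(k-r)_+}.$$
The error due to these two degrees is thus of order
$$\Lambda^{-2r}+\Lambda^{(k-r)_+}n^{-1/2}+|\hat\kappa-\kappa|\le Cn^{-\min\{1/2,\,r/s\}}+|\hat\kappa-\kappa|.\tag{3.8}$$

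*Step 3: degrees three to five.* Substitute $\xi=\sum\Delta_\lambda\xi$ in (3.5). After relabeling the factors, each term becomes an absolutely convergent sum of *pieces*
$$\int\phi\prod_{i=1}^jD_i\psi,\qquad D_i=\partial^{\alpha_i}\Delta_{\lambda_i}\Pi,\qquad\lambda_1\le\dots\le\lambda_j=L.$$
Each sequence of frequencies occurs in a bounded number of pieces.

If $\lambda_{j-1}<L/32$, the product has no frequency of modulus at most $L/4$. We may then replace $\phi$ by $\phi-S_{L/8}\phi$ without changing the piece. We do so, and put $\tau=L^{-r}$. Otherwise we put $\tau=1$. In both cases $\|\phi\|_\infty\le C\tau$.

Write $a_i=a_{\lambda_i}$, $\bar a_i=a_i+(\lambda_i^d/m)^{1/2}$ and $H=\tau\prod_i\lambda_i^{|\alpha_i|}$, and define
$$\mu=H\prod_{i\le j}a_i,\qquad\sigma=Hm^{-1/2}a_{j-1}\prod_{i\le j-2}\bar a_i.$$
The piece is bounded by $C\mu$. We retain it if $\sigma\le\mu$, and discard it otherwise. A retained piece has $a_j\ge m^{-1/2}$, so there are only finitely many.

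Apply Lemma 2 to three further batches, with a space containing $g$ and the ranges of all the $\Delta_\lambda$ that occur in retained pieces. Let $W_1,W_2,W_3$ be the real parts of the three averages of the outcomes, divided by $\hat\kappa$. They are independent, and
$$\mathbb ED_iW_i=\frac\kappa{\hat\kappa}\operatorname{Re}D_i\psi,\qquad\operatorname{Var}\langle w,W_i\rangle\le\frac{C\|w\|^2}m,\qquad\mathbb E|D_iW_i(x)|^2\le C\lambda_i^{2|\alpha_i|}\bar a_i^2.\tag{3.9}$$
The last bound holds because $v\mapsto D_iv(x)$ has norm at most $C\lambda_i^{|\alpha_i|+d/2}$ on $\mathbb L^2$.

To a retained piece we assign the observable $A'$ with form
$$\operatorname{Re}\int w\,\overline{D_{j-1}v}\,D_jv,\qquad w=\phi\prod_{i\le j-2}D_iW_i.$$
It has three properties.

First, $\mathbb E\langle\psi,A'\psi\rangle$ is $(\kappa/\hat\kappa)^{j-2}$ times the piece.

Second, (3.6) and $a_j\le a_{j-1}$ give $\|A'\psi\|\le C\|w\|\lambda_{j-1}^{|\alpha_{j-1}|}L^{|\alpha_j|}a_{j-1}$. By independence and (3.9),
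$$m^{-1}\mathbb E\|A'\psi\|^2\le C\sigma^2.$$

Third, $\langle\psi,A'\psi\rangle$ is linear in each $W_i$. By the Efron–Stein inequality and (3.9),
$$\operatorname{Var}\langle\psi,A'\psi\rangle\le\frac{CH^2}m\,a_{j-1}^2a_j^2\sum_{i\le j-2}\ \prod_{i'\le j-2,\ i'\ne i}\bar a_{i'}^2\le C\sigma^2,$$
where we used $a_j\le\bar a_i$.

**CLAIM 2.** *The sum of $\min(\mu,\sigma)$ over all pieces is $O(m^{-\gamma})$. If $s>s_*$, it is $O(m^{-\beta})$ for some $\beta>1/2$.*

*Step 4: conclusion.* Let $A$ be the sum of $A_1$, $A_2$ and all the $A'$. We measure $A$ on each of the remaining $n-5m$ copies, add $T(\hat\kappa^2g^2)$ to the average outcome, and truncate.

Given $A$, the average has mean $\langle\psi,A\psi\rangle$ and variance at most $\|A\psi\|^2/(n-5m)$. Also $\sum\mu\le C$, because $\sum_\lambda\lambda^ka_\lambda\le C$. By Minkowski's inequality, the degrees three to five contribute at most
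$$C\sum\min(\mu,\sigma)+C|\hat\kappa-\kappa|$$
to the conditional root mean squared error. Together with (3.4), (3.5), (3.8) and Claim 2, this proves the first assertion.

Suppose now that $s>s_*$. Then $\Lambda^{-2r}=o(n^{-1/2})$ and $\|A_2\psi\|\le C\|\xi\|_{C^{2k}}\to0$. Hence every error is $o(n^{-1/2})$, except for the contribution $\|A_1\psi\|/\sqrt{n-5m}$.

Since $\hat\kappa g\to\psi$ in $C^{2k}$ and $r>k$, the function $\ell$ converges to
$$\sum_\alpha(-1)^{|\alpha|}\partial^\alpha[\Phi_\alpha(\cdot,J\psi)]=2\psi T'_f.$$
By (3.7), the bounded variable $\|A_1\psi\|^2$ converges in probability to $\|(I-\psi\psi^*)\psi T_f'\|^2=V(f)$. All these limits are uniform over $\Theta$, which proves the second assertion. □

**COROLLARY 2.** *Under $\mathbb A_2$ and $\mathbb A_3$, for every $s>k$,*
$$R_n\asymp n^{-1/2}+n^{-(s-k)/s}+n^{-(6s-4k-2l)/(4s+d)}.$$
*In particular, the rate is $n^{-1/2}$ if and only if $s\ge s_*$.*

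REMARK 1. The corollary applies to $\int(\partial^\alpha f)^2$, $|\alpha|=k$, with $l=0$ and $f_0=1$. Assumption $\mathbb A_2$ is clear, and $G_3=24\int\partial^\alpha b\,\partial^\alpha(b^2)$. Let $\eta\ge0$ be a nonzero test function, let $W'(z)=\cos z+\cos2z$, and take
$$b=N^{-1}\partial_1\big[\eta(x)\,W(N(x_1+\dots+x_d))\big].$$
As $N\to\infty$, $N^{-2k}G_3$ tends to $6(2+4^k)\int\eta^3>0$, so $\mathbb A_3$ holds.

## 4. The case of an unknown phase

In this section $k=0$ and $T(f)=\int\varphi(f)$. For $k\ge1$ and an unknown phase, we have only the lower bounds of Theorem 2.

**THEOREM 4.** *Let $\varphi\in C^\infty(0,\infty)$. Assume that on no neighborhood of $1$ does $\varphi$ coincide with a function $c_0+c_1\sqrt y+c_2y$. Then, for all $d\ge1$ and $t\ge s>0$,*
$$R_n\asymp n^{-1/2}+n^{-6s/(4s+d)},\qquad R_n(t)\asymp n^{-1/2}+n^{-6s/(4s+d)}+n^{-4t/(4t+d)}.$$
*Both rates are attained by measuring the copies one at a time.*

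REMARK 2. Some condition on $\varphi$ is necessary. The functional $\int\sqrt f=\langle1,\sqrt f\rangle$ can be estimated from quantum samples at the rate $n^{-1/2}$ for every $s$, by projecting on the constants.

PROOF OF THEOREM 4. Arbitrarily close to $1$ there are points where $\varphi''\ne0$, and points where $\Phi'''\ne0$. Hence $\mathbb A_2$ and $\mathbb A_3$ hold with $f_0=1+c\cos2\pi x_1$ and $c$ small. Theorems 2 and 3 then give everything except the upper bound on $R_n(t)$.

Let $\gamma$ now denote $\min\{1/2,\,6s/(4s+d),\,4t/(4t+d)\}$. Decreasing $s$ and $t$, and increasing $K$ if necessary, only enlarges the model. We may therefore assume that
$$s=\frac{d\gamma}{6-4\gamma},\qquad t=\frac{d\gamma}{4-4\gamma},\qquad\text{so that}\quad\frac32s\le t\le2s.\tag{4.1}$$
Take $m=\lfloor n/12\rfloor$ and $\varepsilon=(\log m/m)^{t/(2t+d)}$.

**CLAIM 3.** *By measuring $m$ copies one at a time, one can find $\hat\vartheta$, bounded in $C^t$, such that $\vartheta-\hat\vartheta$ is uniformly within $C\varepsilon$ of a constant, with probability at least $1-m^{-2}$.*

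We multiply all the other copies by $e^{-\mathrm i\hat\vartheta}$. This unitary operation can be absorbed in the subsequent measurements. We obtain $g$ from Claim 1 and, as before, discard the exceptional events. Choose the constant phase of $\psi$ so that $\kappa=\langle g,\psi\rangle>0$. Then
$$\psi=\sqrt fe^{\mathrm i\delta},\qquad\|\delta\|_\infty\le C\varepsilon,\qquad\|\delta\|_{C^t}\le C.$$
Since $\varepsilon\le\lambda_0^{-s}$, (3.3) and (3.4) still hold.

Write $\xi=X+\mathrm iY$, so that $Y=\sqrt f\sin\delta$. For $\lambda\ge2$, $\Delta_\lambda$ annihilates the product of $S_{\lambda/8}\sqrt f$ and $S_{\lambda/8}\sin\delta$. Therefore
$$\|\Delta_\lambda Y\|_\infty\le Ca'_\lambda,\qquad a'_\lambda=\min(\varepsilon,\lambda^{-t})+\varepsilon\lambda^{-s}.\tag{4.2}$$

Expand $\varphi((\hat\kappa g+X)^2+Y^2)$ up to total degree five. The remainder is as in (3.5), and only even powers of $Y$ occur.

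For the monomials in $X$ alone, we use the observables of Section 3. Their variance bounds are unchanged. However, the real part of a Hermitian product of two factors is the product of their real parts plus the product of their imaginary parts. The means therefore contain additional terms, in which the last two factors $X$ are replaced by $Y$. In degree two, the additional term is $\int\phi Y^2+O(1/n)$ by (3.2).

It remains to estimate these additional terms, in order to subtract them, and the monomials that contain $Y$. Up to an error $O(|\hat\kappa-\kappa|+1/n)$, all of them are sums of pieces
$$\int\phi\prod_{i=1}^j\Delta_{\lambda_i}Z_i,\qquad\lambda_1\le\dots\le\lambda_j=L,\qquad2\le j\le5,\tag{4.3}$$
where each $Z_i$ is $X$ or $Y$, and either two or four of them are $Y$. As in Step 3, we arrange that $\|\phi\|_\infty\le C\tau$. Let $a_i$ now stand for $a_{\lambda_i}$ if $Z_i=X$, and for $a'_{\lambda_i}$ if $Z_i=Y$. The piece is bounded by $C\mu$, where $\mu=\tau\prod a_i$.

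Apply Lemma 2 to five new batches, with a large enough space, and let $\bar U_i$ be the averages of the outcomes. To estimate (4.3), replace $Z_i$ by the real or the imaginary part of $\Pi\bar U_i/\hat\kappa$. The result has mean $(\kappa/\hat\kappa)^j$ times the piece.

Write each factor as its mean plus a centered noise, and expand the product. Consider the term in which the noise occupies a nonempty set $I$ of positions. Use the second bound of (3.9) for the last position in $I$, and the pointwise variance bound $C\lambda_i^d/m$ for the others. The standard deviation of this term is then at most $C\sigma_I$, where
$$\sigma_I=\tau\,m^{-|I|/2}\prod_{i\notin I}a_i\prod_{i\in I,\ i<\max I}\lambda_i^{d/2}.$$
Let $\sigma=\sum_I\sigma_I$ and $L_1=\varepsilon^{-1/(t-s)}$. We retain the pieces with $L\le L_1$ and $\sigma\le\mu$, and discard the others.

**CLAIM 4.** *For the pieces (4.3), $\ \sum_{L>L_1}\mu+\sum_{L\le L_1}\min(\mu,\sigma)\le Cn^{-\gamma}$.*

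Minkowski's inequality and (3.4) now give $R_n(t)\le Cn^{-\gamma}$, exactly as in Step 4. □

## APPENDIX

PROOF OF CLAIM 1. Apply $S_{\lambda_0}$ to the empirical measure of the positions. The bias is $O(\lambda_0^{-s})$. The kernel is bounded by $C\lambda_0^d$, and so is its squared $\mathbb L^2$ norm. Bernstein's inequality, on a grid of polynomial size, bounds the stochastic error uniformly by $C(\lambda_0^d\log m/m)^{1/2}=C\lambda_0^{-s}$ with the required probability. Let $\hat f$ be the closest point, in uniform norm, of a finite $\lambda_0^{-s}$-net of $\Theta$. □

PROOF OF CLAIM 2. Only the terms with $\Phi_{\alpha_1\cdots\alpha_j}\not\equiv0$ occur. For these, each $|\alpha_i|$ is at most $k$, and any $q\ge2$ of them add up to at most $2k+(q-2)l$. Since the frequencies are ordered, summation by parts gives
$$\prod_i\lambda_i^{|\alpha_i|}\le(\lambda_1\cdots\lambda_{j-2})^l(\lambda_{j-1}L)^k.$$
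We also have
$$\sum_{\lambda_{j-1}\le L}\tau\lambda_{j-1}^ka_{j-1}\le CL^{-r},\qquad\sum_\lambda\lambda^la_\lambda\le C\lambda_0^{-r'}\log m.$$
Expand $\prod\bar a_i$, and group the terms according to the number $q\le3$ of factors $(\lambda_i^d/m)^{1/2}$. Since $j\ge3$, this yields
$$\sum\min(\mu,\sigma)\le C\big(\lambda_0^{-r'}(\log m)\,\Sigma_0+\Sigma_1+\Sigma_2+\Sigma_3\big),$$
where
$$\Sigma_q=\sum_L\ \sum_{\lambda_1,\dots,\lambda_q\le L}L^{-2r}\prod_{i\le q}\lambda_i^{-r'}\ \min\Big\{1,\ m^{-(q+1)/2}L^s\prod_{i\le q}\lambda_i^{s+d/2}\Big\}.$$
Splitting at $L=m^{1/(2s)}$ gives $\Sigma_0\le Cm^{-\min\{1/2,\,r/s\}}\log m$. The first term is therefore smaller than $m^{-\gamma}$ by a power of $m$.

Let $q\ge1$, let $\beta$ be slightly larger than $\gamma$, and put $\theta=2\beta/(q+1)$. Then $\theta<1$ and $\theta s<2r$. Using $\min(1,z)\le z^\theta$, we find that $\Sigma_q\le Cm^{-\beta}$ provided that
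$$\theta\big[(q+1)s+qd/2\big]<2r+qr'.$$
This condition reads $\beta<\beta_q$, where
$$\beta_1=\frac{4r+2r'}{4s+d},\qquad\beta_2=\frac{3r+3r'}{3s+d},\qquad\beta_3=\frac{8r/3+4r'}{8s/3+d}.$$
Because $r'\ge r$, both $\beta_2$ and $\beta_3$ are strictly larger than $\beta_1\ge\gamma$. This settles the case $\beta_1>\gamma$, which includes $s>s_*$.

If $\beta_1=\gamma$, only $\Sigma_1$ remains. Let $\lambda_*=m^{2/(4s+d)}$. Use $\theta=\beta$ when $\lambda_1\le\lambda_*$, and $\theta=0$ otherwise. After summation over $L\ge\lambda_1$, both series are geometric, and both are $O(\lambda_*^{-2r-r'})=O(m^{-\gamma})$. □

PROOF OF CLAIM 3. Let $g_0$ be the normalized indicator of a fixed cube on which every admissible phase oscillates by at most $1$. After adding to $\vartheta$ a constant in $[-\pi,\pi]$, we have $\kappa_0=\langle g_0,\psi\rangle\ge c>0$.

Partition the torus into cubes $Q$ of side $h\asymp(\log m/m)^{1/(2t+d)}$, so that $h^t\asymp\varepsilon$. Below, polynomials are real and of degree less than $t$, and their norms are uniform norms on $Q$. For each $Q$, take an $\varepsilon$-net, of polynomial size, of the polynomials bounded by $K+\pi+1$. Consider
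$$G(p,q)=\kappa_0h^{-d}\int_Qq\sqrt f\,e^{\mathrm i(\vartheta-p)},$$
where $p$ belongs to the net and $q$ is a monomial in the coordinates that map $Q$ onto the unit cube.

Apply Lemma 2 with $g_0$ and a space containing all the functions $\mathbb 1_Qqe^{\mathrm ip}$. By Bernstein's inequality, with probability at least $1-m^{-2}$ we obtain estimates $\hat G(p,q)$ whose errors are all at most $Ch^{-d/2}(\log m/m)^{1/2}\le C\varepsilon$.

Call $p$ *acceptable* if it oscillates by at most $1/10$ on $Q$, if $\operatorname{Re}\hat G(p,1)>0$, and if $|\operatorname{Im}\hat G(p,q)|\le C_1\varepsilon$ for all the monomials $q$. The net contains a polynomial $p^*$ within $C\varepsilon$ of $\vartheta$, and $p^*$ is acceptable when $C_1$ and $m$ are large.

Conversely, let $p$ be acceptable. Then $\vartheta-p$ oscillates by at most $1/5$ on $Q$. Hence $|G(p,1)|\ge c$, and the argument of $G(p,1)$ is within $1/5$ of every value of $\vartheta-p$, modulo $2\pi$. Acceptability forces this argument to be $o(1)$. For some integer $j$, the polynomial $q=p^*-p-2\pi j$ therefore satisfies $\|q\|_\infty\le1$. By linearity in $q$ and the equivalence of norms on polynomials,
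$$C\varepsilon\|q\|_\infty\ge\operatorname{Im}G(p,q)\ge ch^{-d}\int_Qq\sin q-C\varepsilon\|q\|_\infty\ge c\|q\|_\infty^2-C\varepsilon\|q\|_\infty.$$
Thus $|e^{\mathrm ip}-e^{\mathrm i\vartheta}|\le C\varepsilon$ on $Q$.

Choose an acceptable $p_Q$ in each cube. In a finite uniform $\varepsilon$-net of the $C^t$ ball of radius $K+\pi$, let $\hat\vartheta$ minimize $\max_Q\sup_Q|e^{\mathrm i\hat\vartheta}-e^{\mathrm ip_Q}|$. Then $|e^{\mathrm i(\vartheta-\hat\vartheta)}-1|\le C\varepsilon$ everywhere, and the claim follows by continuity. □

PROOF OF CLAIM 4. We have $\sum_\lambda a_\lambda\le C$ and $\sum_\lambda a'_\lambda\le C\varepsilon\log n$. For $\lambda\ge L_1/32$, we also have $a'_\lambda\le C\varepsilon\lambda^{-s}$. Every piece has at least two factors $Y$, and either $\lambda_{j-1}\ge L/32$ or $\tau=L^{-s}$. Therefore
$$\sum_{L>L_1}\mu\le C\varepsilon^2L_1^{-2s}\log^4n\le C\varepsilon^4\log^4n=o(n^{-\gamma}),$$
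where we used $t\le2s$ and $4t/(2t+d)>\gamma$.

For $\lambda\le L_1$, we have $a'_\lambda\le2\min(\varepsilon,\lambda^{-t})$. It suffices to sum $\min(\mu,\sigma_I)$ for each $I$.

If $|I|=1$, then $\sigma_I\le Cm^{-1/2}L^{-s}$. There are $O(\log^42L)$ pieces with a given $L$, so the sum is $O(n^{-1/2})$.

If $j=|I|=2$, then $\sum_{L\ge\lambda_1}\tau\le C$, and the sum is at most
$$C\sum_\lambda\min(\lambda^{-2t},\lambda^{d/2}/m)\le Cn^{-4t/(4t+d)}=Cn^{-\gamma}.$$

There remain $O(\log^5n)$ terms, with $j\ge3$ and $|I|\ge2$. We show that each is smaller than $n^{-\gamma}$ by a fixed power of $n$. Write $\lambda_i^d=n^{u_i}$, $c_X=1/(6-4\gamma)$ and $c_Y=1/(4-4\gamma)$, so that $1/2\le c_X/c_Y\le2/3$. By (4.1), $a_i\le n^{-\gamma w_i}$ up to logarithmic factors, where
$$w_i=\max\Big\{c_Xu_i,\frac1{6-2\gamma}\Big\}>\frac16\quad\text{if }Z_i=X,\qquad w_i=\max\Big\{c_Yu_i,\frac1{4-2\gamma}\Big\}>\frac14\quad\text{if }Z_i=Y.$$
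If $j=5$, or if there are four factors $Y$, then $\sum w_i$ exceeds $1$ by a fixed amount, and $\mu$ is small enough. This leaves the pieces with two factors $Y$ and one or two factors $X$.

Fix $\beta$. Either $\sigma_I\le Cn^{-\beta}$, or any $|I|-1$ of the $u_i$, $i\in I$, add up to at least $|I|-2\beta$. Consider the second alternative, at first with $\beta=\gamma$.

*Case $|I|=2$.* Within $I$, a factor $X$ has $w_i\ge1/4$ and a factor $Y$ has $w_i\ge1/2$. If $I$ carries $XX$, $XY$ or $YY$, then $\sum w_i$ is strictly larger than $\frac12+\frac12$, $\frac34+\frac14$ or $1+\frac16$, respectively.

*Case $|I|=3$.* The three coefficients $c_{Z_i}$ satisfy the triangle inequality. Hence $\sum_Ic_{Z_i}u_i$ is a nonnegative combination of the sums of pairs, and is at least $\frac12(3-2\gamma)\sum_Ic_{Z_i}$. In this bound each $X$ contributes $1/4$, and each $Y$ more than $3/8$. If $I$ carries $XYY$, the total exceeds $1$. If it carries $XXY$, the remaining factor $Y$ brings the total above $\frac78+\frac14$.

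*Case $|I|=4$.* Here $\sum u_i\ge\frac43(4-2\gamma)$. Each factor $Y$ has
$$w_i\ge c_Xu_i+\tfrac14(1-c_X/c_Y)\ge c_Xu_i+\tfrac1{12}.$$
Thus $\sum w_i\ge\frac89+\frac16>1$.

In every case $\sum w_i$ exceeds $1$ by an amount that depends only on $\gamma$. These lower bounds are continuous in $\beta$, so the same holds for some $\beta>\gamma$. With this $\beta$, either $\sigma_I$ or $\mu$ is smaller than $n^{-\gamma}$ by a fixed power of $n$. □
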